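# AN $O(n\log n)$-TIME ALGORITHM FOR BASIC TROUBLESHOOTING WITH FAULT-DEPENDENT CALL-SERVICE COSTS

Claude

*Autonomous unpublished manuscript*

**Key words:**
Decision-theoretic troubleshooting, call service, precedence constraints, search and stop, lower bound.

**Abstract**

Single-fault troubleshooting with $n$ independent repair actions and a call-service action of fixed cost is known to be solvable in $O(n\log n)$ time. We obtain the same running time when the service charges a call-out fee plus an arbitrary price depending on the fault. One run of our algorithm solves the problem for all values of the fee. The algorithm also handles series-parallel precedence constraints, provided that the price is constant on each connected component of the constraints. Without this proviso, the problem is NP-hard already for chains of two actions. The running time is optimal for algebraic computation trees: even with a fixed service cost, deciding whether to call the service at once takes $\Omega(n\log n)$ operations.

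## Introduction

Suppose that your washing machine does not drain. You can:

- Clean the filter.
- Unscrew the back panel and then check the hose.
- Replace the pump.
- Leave the job to a serviceman.

The serviceman will bill you for the visit and for the repair that turns out to be needed. A pump costs more than a blocked filter, so some faults are more worth fixing on your own than others. Moreover, some of your actions have to wait for others. **Decision-theoretic troubleshooting** [6] asks for the plan of least expected cost in such situations.

Lín [10] solved the following scenario in $O(n\log n)$ time:

- Exactly one fault is present.
- Each of $n$ actions has a cost $c_i$, addresses its own fault, and succeeds with probability $p_i$.
- The actions can be performed in any order.
- The service can be called at any time, and its cost does not depend on the fault.

The solution is to sort the actions by their **efficiency** $p_i/c_i$ and to perform the best prefix of the list. The later paper [11] returns to the call service and relates troubleshooting to machine scheduling. Perrault, Perchet and Valko [12] prove a prefix rule under precedence constraints for a closely related objective, the expected cost per success. Their proof uses Sidney's decomposition [14], as does ours.

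When the cost of the service depends on the fault, the prefix rule is false, and there are $2^n$ sets of actions to choose from. This problem goes back to the search-and-stop model of Ross [13], where the reward for finding a hidden object depends on its location and searches can be repeated. Ross showed that an optimal strategy either starts with a most efficient location or never visits such a location. For equal rewards this leaves only the choice of a stopping time, which was studied further by Chew [3]. For unequal rewards it does not tell us which locations to give up.

We shall see that, without precedence constraints, choosing the actions amounts to maximizing a quadratic function known as a **half-product**. Minimizing a half-product is NP-hard [1]. Maximizing it is polynomial, because the function is supermodular [8]. This gives the best earlier method known to us: a minimum cut in a network with $\Theta(n^2)$ arcs, which takes $O(n^3)$ time with classical flow algorithms.

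We solve the fault-dependent problem in $O(n\log n)$ time, for all call-out fees at once. We can add series-parallel precedence constraints if the price is constant on each of their components (Theorem 1). We then give a matching lower bound for algebraic computation trees (Theorem 2), and show that dropping the condition on prices makes the problem NP-hard (Theorem 3). As a corollary, we get algorithms for Ross's model with unequal rewards, whose running time depends on the reciprocals of the detection probabilities.

## 1. Problem statement and results

The model has a random **fault** $\mathcal F$ with finitely many states and a set of **actions** $\mathcal A=\{A_1,\dots,A_n\}$, which we identify with their indices. Action $A_i$ has a **cost** $c_i>0$ and addresses one fault. The event $A_i=1$ means that $A_i$ fixes the device if performed. It has probability $p_i\ge0$ and implies that the addressed fault is present. These events are mutually exclusive and do not depend on the order of the actions. We allow $\sum_i p_i<1$. An action with $p_i=0$ represents preparatory work, such as removing a panel.

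The **call-service** action $CS$ always fixes the device and costs $t+r(\mathcal F)$. The real number $t$ is the **fee**, and the real number $r(F)$ is the **price** of fault $F$. We write $r_i$ for the price of the fault addressed by $A_i$, and $\bar r$ for the expectation of $r(\mathcal F)$.

**Precedence constraints** are given by a partial order $\prec$ on $\mathcal A$. A sequence of distinct actions is **feasible** if each of its actions comes after all its predecessors. An **ideal** is a set that contains the predecessors of all its members. A **component** is a connected component of the comparability graph of $\prec$. We shall use the following condition:

**(P)** All actions in the same component have the same price $r_i$.

Condition (P) holds for arbitrary prices when there are no precedence constraints. If $p_i=0$, the value $r_i$ is immaterial and may be chosen to suit (P). The model of [10] is the case with no constraints, $r\equiv0$ and $t=c_{CS}$.

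For a set $X$ of actions, put $p(X)=\sum_{i\in X}p_i$ and $c(X)=\sum_{i\in X}c_i$. For a sequence $s$, put

$$h(s)=\sum_{i\text{ before }j\text{ in }s}p_ic_j .$$

We perform the actions of $s$ until one succeeds, and call the service if none does. An action is paid for exactly when all earlier ones have failed. The **expected cost of repair** is therefore

$$ECR_t(s,CS)=t+\bar r-\Gamma_t(s),\qquad \Gamma_t(s)=\sum_{i\in s}\big(p_i(t+r_i)-c_i\big)+h(s).\tag{1}$$

We call $\Gamma_t(s)$ the **gain** of $s$. It is the amount saved compared with calling the service at once.

DEFINITION. An **optimal troubleshooting sequence** for fee $t$ is a sequence $[s,CS]$ in which $s$ is feasible, possibly empty, and has maximal gain. An **optimal order** of an ideal $U$ is a feasible permutation of the whole of $U$ that maximizes $h$.

REMARK. Optimal orders do not involve the service. The quantity $p(U)c(U)-h(s)$ is the total weighted completion time of jobs with lengths $c_i$ and weights $p_i$ on one machine. Lawler [9] minimizes it in $O(n\log n)$ time when $\prec$ is series-parallel and is given by its decomposition tree. This includes forests.

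Take an optimal order of a nonempty ideal $U$, and plot the points $(c(X),p(X))$ for all its prefixes $X$, including the empty one. Cut the order at the corners of the upper concave envelope of these points. The pieces are the **blocks** of $U$. The **efficiency** of a block $Z$ is $p(Z)/c(Z)$. Efficiencies strictly decrease from each block to the next. We write $h(Z)$ for the value of $h$ on $Z$ in its inherited order.

Below, $x^+=\max(x,0)$, and arithmetic operations and comparisons take unit time.

**THEOREM 1.** Assume (P), and let an optimal order of each component be given. In $O(n\log n)$ time, Algorithm 1 finds a permutation $\pi$ of $\mathcal A$ and thresholds $\tau_1,\dots,\tau_n\in\mathbb R\cup\{+\infty\}$ with the following property. For every fee $t$, the actions with $\tau_i\le t$, taken in the order $\pi$ and followed by $CS$, form an optimal troubleshooting sequence. Its expected cost is

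$$t+\bar r-\sum_i p_i\,(t-\tau_i)^+ .$$

In particular, the whole problem is solved in $O(n\log n)$ time:

1. for arbitrary prices, if there are no precedence constraints;
2. for prices satisfying (P), if $\prec$ is series-parallel and is given by its decomposition tree.

**Algorithm 1.**

The function **thresholds** takes positive numbers $P_k,C_k$ and real numbers $b_k$, for $k=1,\dots,N$. We state it in its plain form. Lemma 6 gives the fast implementation.

```
function thresholds(P, C, b):
    for j = 1, ..., N do:
        ξ := the root t of
             b_j + P_j·t + Σ_{k<j} P_k·[(t + C_j − θ_k)⁺ − (t − θ_k)⁺]
        for all k < j do:
            θ_k := min(θ_k, max(ξ, θ_k − C_j))
        θ_j := ξ
    return θ_1, ..., θ_N
```

Steps of the algorithm:

1. Cut the given order of each component into blocks.
2. Sort all the blocks by non-increasing efficiency, and let $\pi$ be their concatenation. Let $Z_1,\dots,Z_N$ be the blocks of positive efficiency, in this order.
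3. Put $P_k=p(Z_k)$, $C_k=c(Z_k)$ and $b_k=P_kR_k+h(Z_k)-C_k$, where $R_k$ is the price in the component of $Z_k$.
4. Call **thresholds**$(P,C,b)$. Put $\tau_i=\theta_k$ for $i\in Z_k$, and $\tau_i=+\infty$ for the remaining actions.

REMARK. Take three unconstrained actions of unit cost, with $p=(0.4,\,0.3,\,0.2)$ and $r=(0,\,3,\,4.5)$. The algorithm returns $\tau=(0.5,\,-0.2,\,-0.2)$. For $t=0$, the unique optimal sequence is $[A_2,A_3,CS]$. It skips the most efficient action, and it has positive gain although every single action has negative gain.

Sorting is needed to write down an optimal sequence. The next theorem shows that even the first yes-or-no decision is equally expensive, already in the model of [10].

**THEOREM 2.** Let there be no precedence constraints, let $c_i=1$ for all $i$, and let the service cost $2$ for every fault. Any algebraic computation tree that decides from $p_1,\dots,p_n$ whether $[CS]$ is optimal has depth $\Omega(n\log n)$. The same bound holds for computing the minimal expected cost.

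**THEOREM 3.** Without (P), finding an optimal troubleshooting sequence is NP-hard, even if $t=0$ and each component is a chain of two actions.

Finally, we allow **repeated attempts**. Fault $F_i$, $1\le i\le n$, has probability $f_i>0$. With probability $f_0=1-\sum_{i\ge1}f_i$, the fault is one that no action addresses. There are no precedence constraints, and $A_i$ can be tried any number of times at cost $c_i$ each. If $F_i$ is present, each attempt fixes it independently with probability $q_i>0$. A strategy is either an infinite sequence of attempts or a finite one followed by $CS$. For $t=0$ and $f_0=0$ this is Ross's problem [13] with rewards $r_i$, up to the additive constant $\bar r$.

**COROLLARY.** In the model with repeated attempts, let the fee and the prices be non-negative. Put $\Lambda=t+\max_F r(F)+\sum_i c_i/q_i$.

1. If $f_0>0$, an optimal strategy can be found in $O(M\log M)$ time, where $M=\sum_i\big(1+q_i^{-1}\ln\frac{\Lambda}{c_if_0}\big)$.
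2. For any $f_0$ and any $0<\varepsilon<\Lambda$, a strategy whose expected cost is within $\varepsilon$ of the optimum can be found in $O(M\log M)$ time, where $M=\sum_i\big(1+2q_i^{-1}\ln\frac{2\Lambda}{\varepsilon}\big)$.

## 2. Proof of Theorem 1

Lemmas 1–4 reduce the problem to an unconstrained choice of blocks. Lemmas 5 and 6 make that choice. The first two lemmas are due to Sidney [14]. They do not involve prices, and we include their short proofs.

For real $\lambda$, put $w_\lambda=p-\lambda c$. Among the ideals contained in an ideal $U$, the maximizers of $w_\lambda$ are closed under union, because $w_\lambda$ is additive. Let $I_\lambda(U)$ be the largest maximizer.

**LEMMA 1.** Let $s$ be a feasible order of an ideal $U$, and let $I$ maximize $w_\lambda$ among the ideals contained in $U$. Form $s'$ by moving the actions of $I$ to the front, keeping the relative orders within $I$ and within $U\setminus I$. Then $s'$ is feasible and $h(s')\ge h(s)$. If $I=I_\lambda(U)$ and $s'\ne s$, the inequality is strict.

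*Proof:* The sequence $s'$ is feasible because $I$ is an ideal. Let $S_i$ be the ideal of actions before $i$ in $s$, and write $w=w_\lambda$. A pair changes its order exactly when it consists of $i\in I$ and $j\in S_i\setminus I$. Such a pair changes $h$ by $p_ic_j-p_jc_i=w(i)c_j-w(j)c_i$. Hence

$$h(s')-h(s)=\sum_{j\in U\setminus I}c_j\,w(I\setminus S_j)-\sum_{i\in I}c_i\,w(S_i\setminus I).$$

By the choice of $I$, we have $w(I\setminus S_j)=w(I)-w(I\cap S_j)\ge0$ and $w(S_i\setminus I)=w(I\cup S_i)-w(I)\le0$. If $I$ is the largest maximizer, the last inequality is strict whenever $S_i\not\subseteq I$. This happens for some $i\in I$ when $s'\ne s$. ■

So $I_\lambda(U)$ is a prefix of every optimal order of $U$, and it is the longest prefix that maximizes $w_\lambda$. In terms of the concave envelope, this says

$$I_\lambda(U)=\text{the union of the blocks of }U\text{ with efficiency at least }\lambda.\tag{2}$$

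In particular, the blocks as sets do not depend on the chosen optimal order. Removing from $I_\lambda(U)$ a block of efficiency exactly $\lambda$ gives another maximizer.

A block that is consecutive in a feasible sequence can be rearranged in any way that respects $\prec$. This changes only the terms of $h$ inside the block. Hence $h(Z)$ is the maximum of $h$ over all orders of $Z$ that respect $\prec$. Clearly

$$0\le h(Z)\le p(Z)c(Z).\tag{3}$$

**LEMMA 2.** Let $B$ be an ideal. Take the blocks of $B\cap K$ for all components $K$, and concatenate them by non-increasing efficiency, with ties broken arbitrarily. The result is an optimal order of $B$.

*Proof:* Let $U_k$ be the union of the first $k$ blocks, and let $\lambda$ be the efficiency of the $k$-th block. Then $U_k$ contains all blocks of efficiency greater than $\lambda$ and none of smaller efficiency. The maximization of $w_\lambda$ separates over components, so by (2), $U_k$ is a maximizer among the ideals contained in $B$.

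Start with any optimal order of $B$ and apply Lemma 1 to $U_1,U_2,\dots$ in turn. We obtain an optimal order in which the blocks are consecutive and appear as prescribed. Giving each block $Z$ an order that attains $h(Z)$ does not decrease $h$. ■

From now on we assume (P).

**LEMMA 3.** Fix $t$, and let $B$ be the set of actions of an optimal troubleshooting sequence with the fewest actions. For each component $K$, the blocks of $B\cap K$ are blocks of $K$, and they have positive efficiency.

*Proof:* By Lemma 2, we may assume that $B$ is ordered block by block. Suppose that $B\cap K\neq\emptyset$. Let $X$ be its last block and $\rho=p(X)/c(X)$. Let $u\ge0$ be the probability that all actions up to the end of $X$ fail. Let $T$ be the sum of $t$, the price in $K$, and the costs of all actions after $X$.

The actions after $X$ lie outside $K$, so deleting $X$ leaves a feasible sequence. It is shorter, so its gain is strictly smaller. By (1),

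$$p(X)T+h(X)-c(X)\big(u+p(X)\big)>0 .$$

With (3), this gives $p(X)T>c(X)u\ge0$. Thus $\rho>0$, $T>0$ and $u<\rho T$.

Let $I\subseteq K$ be an ideal such that $Y=I\setminus B$ is nonempty. We can insert $Y$ immediately after $X$, in any order that respects $\prec$, and the sequence stays feasible. By (1), the gain grows by at least $p(Y)T-c(Y)u$. Optimality gives

$$p(Y)T\le c(Y)u<\rho\,c(Y)T,$$

so $w_\rho(Y)<0$. By (2), $I_\rho(B\cap K)=B\cap K$. Therefore

$$w_\rho(I)=w_\rho(I\cap B)+w_\rho(Y)<w_\rho(B\cap K).$$

Hence no maximizer of $w_\rho$ in $K$ reaches outside $B$, and $I_\rho(K)=B\cap K$.

For $\lambda\ge\rho$, (2) shows that $I_\lambda(K)\subseteq B\cap K$, and so $I_\lambda(K)=I_\lambda(B\cap K)$. By (2) again, the blocks of $B\cap K$ are exactly the blocks of $K$ with efficiency at least $\rho$. ■

For $S\subseteq\{1,\dots,N\}$, define

$$Q_t(S)=\sum_{k\in S}(b_k+P_kt)+\sum_{k,l\in S,\ k<l}P_kC_l .$$

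This is the value of the expression $\Gamma_t$ on the concatenation of the blocks $Z_k$, $k\in S$. Such a concatenation need not be feasible. The next lemma shows that the best one always is.

**LEMMA 4.** Let $S$ maximize $Q_t$ over all subsets of $\{1,\dots,N\}$. If $l\in S$, $k<l$, and $Z_k$ and $Z_l$ lie in the same component, then $k\in S$.

*Proof:* Write $\rho_j=P_j/C_j$, so that $\rho_k>\rho_l$. Put

$$u=1-\sum_{j\in S,\ j<l}P_j,\qquad T=t+R_l+\sum_{j\in S,\ j\ge l}C_j .$$

Removing $l$ from $S$ cannot increase $Q_t$, so $P_l(T-C_l)+h(Z_l)-C_lu\ge0$. By (3), $\rho_lT\ge u$. Since $u\ge P_l>0$, we have $T>0$.

Suppose that $k\notin S$. Let $P'$ and $C'$ be the sums of $P_j$ and of $C_j$ over all $j\in S$ with $k<j<l$. The blocks are sorted by efficiency, so $P'\le\rho_kC'$. Since $R_k=R_l$, adding $k$ to $S$ changes $Q_t$ by

$$P_k(T+C')+h(Z_k)-C_k(u+P')\ \ge\ C_k\big[(\rho_kT-u)+(\rho_kC'-P')\big]\ >\ 0 .$$

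This contradicts the choice of $S$. ■

The next two lemmas hold for arbitrary $P_k>0$, $C_k>0$ and real $b_k$. Put

$$G_j(t)=\max_{S\subseteq\{1,\dots,j\}}Q_t(S),\qquad G_0=0.$$

**LEMMA 5.** The root in iteration $j$ of **thresholds** exists and is unique. After this iteration, for every real $t$, the set $S_j(t)=\{k\le j:\theta_k\le t\}$ attains $G_j(t)$, and

$$G_j(t)=\sum_{k\le j}P_k(t-\theta_k)^+ .\tag{4}$$

*Proof:* We use induction on $j$, the case $j=0$ being trivial. For $S\subseteq\{1,\dots,j-1\}$ we have $Q_t(S\cup\{j\})=b_j+P_jt+Q_{t+C_j}(S)$. Hence

$$G_j(t)=\max\big\{G_{j-1}(t),\ b_j+P_jt+G_{j-1}(t+C_j)\big\}.$$

The second term minus the first is

$$\varphi(t)=b_j+P_jt+G_{j-1}(t+C_j)-G_{j-1}(t).$$

By (4) for $j-1$, this is the function whose root the algorithm takes. Also by (4), the difference $G_{j-1}(t+C_j)-G_{j-1}(t)$ is continuous, non-decreasing and bounded. Since $P_j>0$, the function $\varphi$ is strictly increasing and has exactly one root $\xi$.

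It follows that $G_j(t)$ is attained by $S_{j-1}(t)$ for $t<\xi$, and by $S_{j-1}(t+C_j)\cup\{j\}$ for $t\ge\xi$. Consider the updated threshold $\theta_k'=\min(\theta_k,\max(\xi,\theta_k-C_j))$.

- For $t<\xi$, we have $\theta'_k\le t$ exactly when $\theta_k\le t$.
- For $t\ge\xi$, we have $\theta'_k\le t$ exactly when $\theta_k\le t+C_j$.

Together with $\theta_j=\xi$, this shows that $S_j(t)$ attains $G_j(t)$ in both cases.

The function $G_j$ is continuous and vanishes to the left of all thresholds. On each open interval containing no threshold, $S_j(t)$ is constant, so $G_j$ has slope $\sum_{k\in S_j(t)}P_k$ there. This proves (4). ■

**LEMMA 6.** The function **thresholds** can be implemented in $O(N\log N)$ time.

*Proof:* We call the distinct values of the current thresholds **keys**. A key $x$ carries a linked list of the indices $k$ with $\theta_k=x$, and a weight $m(x)$, which is the sum of their $P_k$.

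We store the keys in an AVL tree. Each node holds the sums of $m(x)$ and of $m(x)x$ over its subtree. It also holds a pending shift for its descendants, which is passed to the children whenever the node is visited or rotated. Shifting a subtree by $\delta$ adds $\delta$ times the first sum to the second. Each of the following then takes $O(\log N)$ time:

- inserting or deleting a key, or finding its neighbor;
- subtracting a constant from all keys above a given value, provided that the order of the keys is preserved;
- evaluating $\mu(t)=\sum_{x\le t}m(x)$ and $G(t)=t\mu(t)-\sum_{x\le t}m(x)x$, and hence $\varphi(t)$.

Consider iteration $j$, and write $G=G_{j-1}$, $P=P_j$, $C=C_j$, $b=b_j$. Call $[\xi,\xi+C]$ the **window**. The update leaves the keys below the window unchanged, moves the keys in the window to $\xi$, and subtracts $C$ from the keys above it.

We find the keys in the window before we know $\xi$. A binary search with $\varphi$ would take $O(\log^2N)$ time, so we first use the strictly increasing function

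$$\psi(x)=b+Px+C\mu(x).$$

The function $G$ is convex with right derivative $\mu$. Hence $G(x)-G(x-C)\le C\mu(x)\le G(x+C)-G(x)$, which gives

$$\varphi(x-C)<\psi(x)\le\varphi(x).$$

So every key with $\psi(x)<0$ satisfies $x<\xi+C$, and every key with $\psi(x)\ge0$ satisfies $x\ge\xi$. One descent of the tree finds the boundary between these two groups. It takes $O(\log N)$ time, since $\mu$ at the visited keys can be accumulated along the way.

From this boundary we scan in both directions:

- We scan the first group downwards as long as $\varphi(x)\ge0$, that is, as long as $x\ge\xi$.
- We scan the second group upwards as long as $\varphi(x-C)\le0$, that is, as long as $x\le\xi+C$.

The keys that pass these tests form exactly the set $J$ of keys in the window. The scans take $O((|J|+1)\log N)$ time. They also locate the keys below the window, whose total weight we denote by $m_0$. The equation $\varphi(\xi)=0$ now reads

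$$b+P\xi+Cm_0+\sum_{x\in J}m(x)(\xi+C-x)=0,$$

and we solve this linear equation for $\xi$.

We delete the keys in $J$ and subtract $C$ from the keys above the window. These remain greater than $\xi$, so the order is preserved. We then insert the key $\xi$ with weight $P+\sum_{x\in J}m(x)$. Its list consists of $j$ and the concatenated lists of the deleted keys.

Each iteration inserts one key, so the sizes $|J|$ sum to at most $N$ over the whole run. The total time is $O(N\log N)$. A final traversal of the tree outputs the thresholds. ■

*Proof (of THEOREM 1):* Fix $t$. By Lemmas 2 and 3, the maximal gain equals $Q_t(S)$ for some $S$, so it is at most $G_N(t)$. By Lemma 5, the set $S_N(t)$ attains $G_N(t)$. By Lemma 4, this set contains an initial run of the blocks of each component. The concatenation of its blocks is therefore feasible, and hence optimal. It consists of the actions with $\tau_i\le t$ in the order $\pi$. The formula for the expected cost follows from (1) and (4).

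In Step 1 the points are already sorted by their first coordinate, so the envelopes are found in linear time. Step 3 takes linear time with running sums. Step 2 is a sort, and Step 4 takes $O(n\log n)$ time by Lemma 6. In case 1 of the theorem, the components are single actions. In case 2, their optimal orders are found in $O(n\log n)$ total time by [9]. ■

REMARK. Note that:

- Each key $x$ is the point where two of the lines $t\mapsto Q_t(S)$ meet, and $m(x)x$ is the difference of their constant terms. Pending shifts are sums of costs. On rational input, all numbers therefore have polynomial length.
- Lemmas 5 and 6 maximize any half-product $\sum_{k<l}P_kC_lx_kx_l+\sum_kb_kx_k$ with positive $P_k,C_k$ over $x\in\{0,1\}^N$ in $O(N\log N)$ time.
- The existence of nested optimal sets is an instance of Topkis's monotonicity theory [15]. Maintaining the breakpoints of a convex value function is a standard technique, see e.g. [5]. What is specific to our problem is the window update and its amortized search.

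## 3. Proofs of the remaining results

*Proof (of THEOREM 2):* We use Ben-Or's theorem [2]: an algebraic computation tree that decides membership in a set $V\subseteq\mathbb R^n$ with $\kappa$ connected components has depth $\Omega(\log\kappa-n)$.

Let $a=(2^{-1},\dots,2^{-n})$. Let $V$ be the set of vectors $p$ such that all $p_i>0$, $\sum_ip_i<1$, $\|p\|^2=\|a\|^2$ in the Euclidean norm, and $[CS]$ is optimal for $p$. The first three conditions can be tested with $O(n)$ operations. The set $V$ is invariant under permutations of coordinates. It therefore suffices to show that $a$ is an isolated point of $V$, since then $\kappa\ge n!$.

By (1), the gain of $[A_1,\dots,A_k]$ is $L_k(p)-k$, where

$$L_k(p)=\sum_{i\le k}(2+k-i)\,p_i .$$

With $L_0=0$, we have $L_k(a)-L_{k-1}(a)=2a_k+\sum_{i<k}a_i=1$, so $L_k(a)=k$. The coefficients of $L_k$ are positive and decreasing, and so are the entries of $a$. Thus for $p=a$, no sequence of $k$ actions has a larger gain than $[A_1,\dots,A_k]$, whose gain is zero. Hence $a\in V$.

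Next we find $y_1,\dots,y_n>0$ such that $a_i=\sum_{k\ge i}(2+k-i)y_k$ for all $i$. Let $y_{n-l}$ be the coefficient of $z^l$ in

$$Y(z)=\frac{a_n(1-z)^2}{(1-2z)(2-z)}=\frac{a_n}{2}\left(1+\frac{z/2}{(1-2z)(1-z/2)}\right).$$

The second form shows that all coefficients are positive. Since $\sum_{l\ge0}(2+l)z^l=(2-z)/(1-z)^2$, we have

$$Y(z)\sum_{l\ge0}(2+l)z^l=\frac{a_n}{1-2z}.$$

Comparing the coefficients of $z^{n-i}$ gives the required identities.

Now let $a+d\in V$. No sequence has positive gain, so $L_k(d)\le0$ for all $k$. The linear map $d\mapsto(L_1(d),\dots,L_n(d))$ is triangular and invertible. Hence there is $\eta>0$, independent of $d$, with

$$a\cdot d=\sum_ky_kL_k(d)=-\sum_ky_k|L_k(d)|\le-\eta\|d\| .$$

The condition $\|a+d\|^2=\|a\|^2$ gives $\|d\|^2=-2\,a\cdot d\ge2\eta\|d\|$. So either $d=0$ or $\|d\|\ge2\eta$, and $a$ is isolated.

The second claim follows because $[CS]$ is optimal exactly when the minimal expected cost equals $2$. ■

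*Proof (of THEOREM 3):* We reduce from PARTITION [7]. Given positive integers $v_1,\dots,v_m$ with sum $W$, we ask whether some of them sum to $W/2$. As in the hardness proofs of [1,4], we express the imbalance of a partition by a quadratic term.

Put $t=0$. For each $i$, create a chain $D_i\prec E_i$ of two actions that address their own faults:

| action | cost | probability | price |
|---|---|---|---|
| $D_i$ | $2v_i$ | $v_i/(4W)$ | $9W$ |
| $E_i$ | $v_i$ | $2v_i/(4W)$ | $(W+5v_i)/4$ |

The remaining probability $1/4$ goes to an unaddressed fault of price zero.

Appending a missing $D_i$ to a sequence raises the gain by at least $9v_i/4-2v_i>0$. So an optimal sequence contains every $D_i$. Consider a sequence that contains every $D_i$, and contains $E_i$ exactly for $i\in X$. Put

$$x=\sum_{i\in X}v_i,\qquad \sigma_X=\sum_{i\in X}v_i^2,\qquad \sigma=\sum_{i=1}^m v_i^2 .$$

For $i\in X$, the pair $[D_i,E_i]$ is a single block of efficiency $1/(4W)$. For $i\notin X$, the action $D_i$ is a block of efficiency $1/(8W)$. By Lemma 2, which does not use (P), it is optimal to perform the pairs first.

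In this order, $h$ has four kinds of terms: within a pair, between two pairs, between a pair and a single action, and between two single actions. They give

$$\begin{aligned}4W\,h&=\sigma_X+\tfrac92(x^2-\sigma_X)+6x(W-x)+\big[(W-x)^2-(\sigma-\sigma_X)\big]\\&=-\tfrac12x^2+4Wx+W^2-\sigma-\tfrac52\sigma_X .\end{aligned}$$

The remaining terms of the gain, multiplied by $4W$, sum to $W^2$ for the actions $D_i$. For the chosen actions $E_i$ they sum to $\tfrac12Wx+\tfrac52\sigma_X-4Wx$. Therefore the best gain for a given $X$ satisfies

$$4W\,\Gamma_0=2W^2-\sigma+\tfrac12\,x(W-x).$$

The maximum over $X$ reaches $2W^2-\sigma+W^2/8$ exactly when some $X$ has $x=W/2$. ■

*Proof (of the COROLLARY):* Treat the $k$-th attempt of $A_i$ as a separate action. Its success event is that $F_i$ is present and this attempt is the first that would fix it. These events are mutually exclusive, with probabilities $f_iq_i(1-q_i)^{k-1}$. The attempts of $A_i$ form a chain with the common price $r_i$. If we allow at most $n_i$ attempts of $A_i$, Theorem 1 applies with $\sum_in_i$ actions. It remains to choose the caps $n_i$.

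1\. Let $f_0>0$. Every attempt in a strategy is performed with probability at least $f_0$. So infinite strategies have infinite cost, and only finitely many strategies are as good as $[CS]$. Hence a finite optimal strategy exists. Efficiencies do not increase along a chain, so by exchanging adjacent attempts we may assume that this strategy is sorted by efficiency.

Deleting its last attempt, with parameters $p,c,r$, cannot raise the gain. This gives $p(t+r)\ge cf_0$. Thus the last attempt, and therefore every attempt in the strategy, has efficiency at least $f_0/\Lambda$. If the $k$-th attempt of $A_i$ is used, then $e^{-q_i(k-1)}\ge c_if_0/\Lambda$. We can therefore take

$$n_i=1+\Big\lfloor q_i^{-1}\ln\frac{\Lambda}{c_if_0}\Big\rfloor .$$

2\. Put $L=2\ln(2\Lambda/\varepsilon)$ and $n_i=\lceil L/q_i\rceil$. From any strategy, delete the attempts that exceed the caps, and call the service after the remaining ones.

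Consider the event that the fault is some $F_i$, $i\ge1$, and the first $n_i$ attempts of $A_i$ would all fail. It has probability at most $e^{-L}$. Outside this event, the new strategy pays no more than the old one. On this event, it pays at most

$$t+\max_F r(F)+\sum_in_ic_i\le(L+1)\Lambda .$$

The expected cost thus grows by at most $(L+1)e^{-L}\Lambda\le2e^{-L/2}\Lambda=\varepsilon$. ■

## Conclusions

The $O(n\log n)$ bound of [10] extends to fault-dependent service prices and to all call-out fees at once. It also extends to series-parallel constraints with one price per component. The bound is optimal for algebraic computation trees, and allowing two prices in a component makes the problem NP-hard. We leave two questions open. The first is whether the problem with forest constraints and arbitrary prices has a pseudo-polynomial algorithm. The second is whether the model with repeated attempts can be solved exactly in time polynomial in the length of the input.

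## References

[1] BADICS, T., BOROS, E., *Minimization of half-products*. Mathematics of Operations Research 23(3):649–660, 1998.

[2] BEN-OR, M., *Lower bounds for algebraic computation trees*. Proceedings of the 15th ACM Symposium on Theory of Computing, 80–86, 1983.

[3] CHEW, M. C., *Optimal stopping in a discrete search problem*. Operations Research 21(3):741–747, 1973.

[4] ENGELS, D. W., KARGER, D. R., KOLLIOPOULOS, S. G., SENGUPTA, S., UMA, R. N., WEIN, J., *Techniques for scheduling with rejection*. Journal of Algorithms 49(1):175–191, 2003.

[5] GAREY, M. R., TARJAN, R. E., WILFONG, G. T., *One-processor scheduling with symmetric earliness and tardiness penalties*. Mathematics of Operations Research 13(2):330–348, 1988.

[6] HECKERMAN, D., BREESE, J., ROMMELSE, K., *Decision-theoretic troubleshooting*. Communications of the ACM 38(3):49–57, 1995.

[7] KARP, R. M., *Reducibility among combinatorial problems*. In Complexity of Computer Computations, Plenum Press, 85–103, 1972.

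[8] KELLERER, H., SARTO BASSO, R., STRUSEVICH, V. A., *Approximability issues for unconstrained and constrained maximization of half-product related functions*. Theoretical Computer Science 659:64–71, 2017.

[9] LAWLER, E. L., *Sequencing jobs to minimize total weighted completion time subject to precedence constraints*. Annals of Discrete Mathematics 2:75–90, 1978.

[10] LÍN, V., *Polynomial-time algorithm for basic troubleshooting with call-service*. Sborník příspěvků z vědecké konference doktorandů a mladých akademických pracovníků, Jindřichův Hradec, 1–4, 2012.

[11] LÍN, V., *Scheduling results applicable to decision-theoretic troubleshooting*. International Journal of Approximate Reasoning, 87–107, 2015. DOI 10.1016/j.ijar.2014.08.004.

[12] PERRAULT, P., PERCHET, V., VALKO, M., *Finding the bandit in a graph: Sequential search-and-stop*. Proceedings of AISTATS, 2019. arXiv:1806.02282.

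[13] ROSS, S. M., *A problem in optimal search and stop*. Operations Research 17(6):984–992, 1969.

[14] SIDNEY, J. B., *Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs*. Operations Research 23(2):283–298, 1975.

[15] TOPKIS, D. M., *Minimizing a submodular function on a lattice*. Operations Research 26(2):305–321, 1978.
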